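# Derivative-free iterations with vector coefficients for partially separable nonlinear systems and their maximal order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider systems of $n$ equations, each of which is an affine function plus a sum of sufficiently smooth functions of prescribed groups of variables. For every $m$ we construct an $m$-step derivative-free iteration with vector coefficients that uses one divided difference matrix and one $n\times n$ factorization. Given a bound $t$ for the initial error and suitable parameters, it returns an error $O(t^{\rho_m})$. The order $\rho_m$ is determined by the Hilbert functions of the individual equations and does not otherwise depend on $n$. If each equation is nonlinear in one variable only, then $\rho_m=2^m$, whatever the linear coupling.

Suppose that each equation is an arbitrary smooth function of at most $s$ prescribed variables plus an arbitrary linear part, and that at least $s(s+m)$ equations have exactly $s$ such variables. We prove that no deterministic method with the same budget, whose first evaluation is within $O(t)$ of the initial point, has a higher worst-case order. For other structures we prove maximality when the earlier steps have orders $\rho_1,\dots,\rho_{m-1}$ and enough equations have the largest Hilbert function.

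*Mathematics Subject Classification:* 65H10, 65D05, 65Y20.

*Key Words and Phrases:* Derivative-free iterations, Vector coefficients, Maximal order, Partial separability, Nonlinear system.

## 1. Introduction

For a scalar equation, Kung and Traub [2] obtained order $2^m$ from $m+1$ function values. For a system $F(z)=0$, the classical $m$-step iteration with a frozen divided difference has order $m+1$ [3, 4]. Zhanlav and Otgondorj [1] proposed to close this gap by coefficients that act componentwise, and their Theorem 6 asserts order eight for three steps and one matrix inversion. For coupled systems this assertion fails: in Example 1 below the error after one iteration is of exact order four. The tests in [1] start from vectors with equal components, on which the iteration reduces to a scalar one.

In this paper we determine what vector coefficients can achieve when the nonlinear structure of each equation is known. We obtain order eight in three steps, and $2^m$ in $m$ steps, when each equation is nonlinear in one linear form. We also obtain an explicit order for every partially separable structure. For sparsity patterns with sufficiently many equations of full size and an unrestricted linear part, this order is maximal.

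Partial separability is due to Griewank and Toint [5], and interpolation models exploiting it appear in [6]. The error bound for least-norm interpolation is that of Golomb and Weinberger [7]. The first two terms of our recurrence (2.2) form the classical recurrence of the multivariate secant method [3]. Our upper bounds use indistinguishable problems, as in [8, 9]. Colbrook [10] proved the scalar Kung–Traub conjecture by keeping the root away from the zeros of Wronskians, and the volumes in Section 3 are multivariate analogues of those Wronskians. For systems, Castro Marín [11] proved the bound $2^{N-1}$ for $N$ evaluations of $F$ or $F'$, which takes no account of structure.

Section 2 constructs the iterations and proves their order. Section 3 contains the two maximality theorems. Section 4 gives particular cases, the cost, and the comparison with [1].

## 2. Multi-step derivative-free iterations

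Fix $m\ge1$ and put $\sigma=2^{m+1}$. Let $\Omega\subseteq\mathbb R^n$ be open and convex, and let $F:\Omega\to\mathbb R^n$ have a zero $\alpha$ with $F'(\alpha)$ nonsingular. We assume that

$$F_i(z)=\ell_i(z)+\sum_e g_{ie}(B_{ie}z),\qquad i=1,\dots,n. \tag{2.1}$$

Each sum is finite and nonempty, and the nonzero matrices $B_{ie}$ are known. The affine functions $\ell_i$ and the functions $g_{ie}\in C^\sigma$ are unknown. Only values of $F$ are available.

Let $W_d^i$ be the sum over $e$ of the spaces of homogeneous polynomials of degree $d$ in $B_{ie}z$. Put

$$h_d^i=\dim W_d^i,\qquad N_d^i=h_0^i+\dots+h_d^i,\qquad s_i=h_1^i .$$

We call $d\mapsto h^i_d$ the Hilbert function of the equation, and omit $i$ when one equation is considered. A generic directional derivative maps $W_{d+1}$ onto $W_d$, so $h_d$ is nondecreasing.

Define the orders by

$$\rho_j=\min_i\sum_{d\ge0}\rho^i_{j-N^i_d}\quad(j\ge1),\qquad
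\rho^i_l=\begin{cases}\rho_l,&l\ge1,\\ 2,&l=0,\\ 1,&-s_i<l<0,\\ 0,&l\le -s_i.\end{cases} \tag{2.2}$$

The terms $d=0,1$ show that $2=\rho_1<\rho_2<\cdots$. At most one index in each sum lies in $(-s_i,0]$. Hence, by induction, each sum is at most $2^j$.

Call an equation *dominant* if its $h_d$ is the largest for every $d$. Such an equation attains the minimum in (2.2), term by term. In that case

$$\rho_j=\gamma(j)+\gamma(j+s-1), \tag{2.3}$$

where $\gamma(j)$ is the number of ways to write $j$ as an ordered sum of the numbers $N_0,N_1,\dots$ of that equation. Indeed, both sides have the same recurrence and the same values for $j\le0$.

**The iteration.** The input is a point $x$ and a number $t\ge\|x-\alpha\|$. Fix vectors $\xi_0,\dots,\xi_{m-1}$ of norm at most one and parameters $\omega_0,\dots,\omega_m$. Put $t_0=\omega_0t$ and $t_j=\omega_jt^{\rho_j}$ for $j\ge1$. The first step is

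$$y_0=x+t_0\xi_0,\qquad A=[y_0,\,y_0+t^\sigma\mathbf 1;F],\qquad z_1=y_0-A^{-1}F(y_0). \tag{2.4}$$

Here $[y,w;F]$ is the usual divided difference, formed by changing the coordinates of $y$ to those of $w$ one at a time. For $j=2,\dots,m$ put

$$\begin{aligned}
y_{j-1}&=z_{j-1}+t_{j-1}\xi_{j-1},\\
R_{j-1}&=F(y_{j-1})-F(y_0)-A(y_{j-1}-y_0),\\
\Phi_j(z)&=z_1-A^{-1}\sum_{l=1}^{j-1}c_l(z)\circ R_l ,
\end{aligned} \tag{2.5}$$

and obtain $z_j$ by applying $\Phi_j$ to $z_{j-1}$ exactly $\rho_j-\rho_{j-1}$ times. The output is $z_m$.

The product $\circ$ is componentwise. The $i$-th components of the vector coefficients solve

$$\sum_{l=1}^{j-1}K_i(y_k,y_l)\,c_{l,i}(z)=K_i(y_k,z)\quad(1\le k<j),\qquad
K_i(y,z)=\sum_p p(y-y_0)\,p(z-y_0), \tag{2.6}$$

where $p$ runs through fixed bases of $W^i_2,\dots,W^i_{\sigma-1}$. Let $P_i$ be the space in which the functions $p(\cdot-y_0)$ form an orthonormal basis. Then $\sum_lc_{l,i}(z)R_{l,i}$ is the element of $P_i$ of least norm with the values $R_{l,i}$ at the points $y_l$. The shifts $t_j\xi_j$ put the nodes in general position for all $n$ equations at once.

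**Volumes of the data.** Fix an equation and choose a basis of $W_1$ among the rows of its matrices $B_{ie}$. This basis defines a linear map $\pi_i:\mathbb R^n\to\mathbb R^s$. We regard $W=\bigoplus_{d<\sigma}W_d$ as a space of polynomials on $\mathbb R^s$ and suppress $\pi_i$ when no confusion arises. This space is translation invariant and contains the powers of each coordinate.

Let $d_0\le d_1\le\cdots$ list each integer $d\ge 0$ exactly $h_d$ times. For $j\ge1$ and $d=d_j$ put

$$\kappa_j=(s+1)d+1-\min(s,N_d-j),\qquad V_j=\kappa_j+\sum_{l=1}^{j-1}\rho_l\,d_{j-l},$$

and let $\kappa_0=V_0=0$. The difference $\kappa_j-\kappa_{j-1}$ equals $2$ if $j$ is one of $N_0,N_1,\dots$. It equals $1$ if $0<N_d-j<s$, and $0$ otherwise. Therefore

$$V_j-V_{j-1}=\sum_{d\ge0}\rho^i_{j-N_d}\ge\rho_j,\qquad V_j\le2^{j+1}-2. \tag{2.7}$$

**LEMMA 1.** *Let $1\le j\le m$. Consider the matrix, in a homogeneous basis of $W$, of the $j+s+1$ functionals*

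$$G(0),\quad G(u_1),\dots,G(u_{j-1}),\quad G(u_0),\quad\nabla G(u_0).$$

*Give $u_0$ weight $1$ and $u_l$ weight $\rho_l$. Every monomial in every maximal minor has weight at least $V_j$, and some maximal minor contains a monomial of weight $V_j$.*

*Proof.* In the Laplace expansion, the row $G(0)$ takes the constant column. Each row $G(u_l)$, $l\ge1$, takes one column, and the rows at $u_0$ take $s+1$ columns. The factor from these last rows is homogeneous in $u_0$, of degree equal to the sum of the column degrees minus $s$. By Euler's identity it vanishes if these column degrees are all equal.

Since $1<\rho_1<\rho_2<\cdots$, the rearrangement inequality bounds the weight below by

$$\sum_{l=1}^{j-1}\rho_ld_{j-l}+d_j+\dots+d_{j+s}-s .$$

Equality requires the rows at $u_0$ to take the degrees $d_j,\dots,d_{j+s}$. Let $d=d_j$. If $N_d-j\le s$, the bound equals $V_j$. Otherwise it equals $V_j-1$, but then $d_j=d_{j+s}$ and equality is excluded. Weights are integers, so the first assertion follows.

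For the second assertion take generic points. Put $q=j-N_{d-1}$ and $q'=\min(s,h_d-q)$, and let $Y$ consist of the forms in $W_d$ that vanish at $u_1,\dots,u_q$. The gradient at $u_0$ has rank $s$ on $W_d$, as the powers of the coordinates show. Each further generic evaluation raises the rank until it reaches $h_d$. Hence the gradient has rank $q'$ on $Y$. Since $q<h_d$, some member of $Y$ is nonzero at $u_0$.

The jets $(G(u_0),\nabla G(u_0))$ of $W_{d+1}$ fill the hyperplane $u_0\cdot\nabla G=(d+1)G$. The jets of $Y$ do not all lie in it. So there are $q'$ members of $Y$ and $s+1-q'$ members of $W_{d+1}$ with independent jets. Take these as columns, together with bases of $W_0,\dots,W_{d-1}$ and $q$ forms of degree $d$ whose values at $u_1,\dots,u_q$ are independent.

Consider the part of this determinant that has degree $d_{j-l}$ in $u_l$ for every $l\ge1$. At the chosen points it is the determinant of a block triangular matrix with nonsingular diagonal blocks. Its degree in $u_0$ is $q'd+(s+1-q')(d+1)-s=\kappa_j$, so its weight is $V_j$. The determinant is a linear combination of maximal minors, which proves the assertion. $\square$

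For each equation $i$ and each $j\le m$, fix such a minor and let $\Pi_{ij}\ne0$ be its part of weight $V_j$. Let $\Pi^*_{ij}$ be the multihomogeneous component of $\Pi_{ij}$ whose degrees in $(u_{j-1},\dots,u_0)$ are lexicographically largest. The directions $\xi_l$ are *admissible* if $\Pi^*_{ij}(\xi_0,\dots,\xi_{j-1})\ne0$ for all $i,j$. Almost every choice is admissible, and admissibility depends only on $m$ and the matrices $B_{ie}$.

**THEOREM 1.** *Let $F$ satisfy (2.1) and let the directions be admissible. There is a constant $C$ such that, if*

$$\|x-\alpha\|\le t\le 1/C,\qquad \omega_0\ge C,\qquad \omega_j\ge C\omega_{j-1}^C\quad(1\le j\le m),\qquad \omega_m\le t^{-1/C},$$

*then the iteration (2.4)–(2.6) is well defined and*

$$\|z_m-\alpha\|\le\omega_m\,t^{\rho_m}.$$

*The constant depends on $F$ only through the matrices $B_{ie}$ and bounds for $\|F\|_{C^\sigma}$ and $\|F'(\alpha)^{-1}\|$ on a fixed ball about $\alpha$.*

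*Proof.* The symbols $O(\cdot)$, $c$ and $C_1$ refer to constants independent of $t$ and the $\omega_j$. The constant $C$ is chosen last. We show by induction that $\|z_j-\alpha\|\le ct_j$ for a small fixed $c$, where $z_0=x$. This is clear for $j=0$. Since $A=F'(y_0)+O(t^\sigma)$, we have $\|z_1-\alpha\|=O(t_0^2)$, which gives the case $j=1$.

Let $j\ge2$ and fix an equation. Let $Z_j$ be the list of functionals on $W$ consisting of the value and gradient at $y_0$ and the values at $y_1,\dots,y_{j-1}$. Write $\delta_y$ for evaluation at $y$, and $\operatorname{vol}$ for the square root of the Gram determinant. The volume is comparable to the largest maximal minor. Lemma 1, with the origin at $\alpha$, gives

$$\operatorname{vol}(Z_j,\delta_\alpha)=O(\omega_{j-1}^{C_1}t^{V_j}). \tag{2.8}$$

Now put the origin at $y_{j-1}$. For $l\le j-2$, the vector $(y_l-y_{j-1})/t_l$ is close to $\xi_l$, so $\Pi^*_{i,j-1}$ is bounded away from zero at these vectors. Because $\omega_l\ge C\omega_{l-1}^C$, this component dominates the rest of $\Pi_{i,j-1}$ at the points $y_l-y_{j-1}$. The monomials of higher weight contribute $O(\omega_m^{C_1}t^{V_{j-1}+1})$. Hence

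$$\operatorname{vol}(Z_j)\ge t^{V_{j-1}}/C_1. \tag{2.9}$$

In particular, the system (2.6) is nonsingular.

Let $G^*\in P_i$ consist of the Taylor terms of $F_i$ at $y_0$ of degrees $2,\dots,\sigma-1$. Then $R_{l,i}=G^*(y_l)+O(t_0^\sigma)$. By (2.7) and (2.9), some $G^{**}\in P_i$ interpolates the $R_{l,i}$ and satisfies

$$\|G^{**}-G^*\|=O(t_0^\sigma t^{-V_{j-1}})=O(t^{2^m}).$$

Thus the least-norm interpolant $G$ has norm $O(1)$. The difference $G-G^{**}$ is annihilated by $Z_j$, so

$$|G(\alpha)-G^*(\alpha)|=O\!\left(\frac{\operatorname{vol}(Z_j,\delta_\alpha)}{\operatorname{vol}(Z_j)}+t^{2^m}\right)=O(\omega_{j-1}^{C_1}t^{\rho_j}).$$

This holds for every equation, and $F(\alpha)=0$. Hence $\|\Phi_j(\alpha)-\alpha\|$ obeys the same bound. The interpolants are bounded and vanish to second order at $y_0$, so $\Phi_j$ has Lipschitz constant $O(t_0)$ on the ball $\|z-\alpha\|\le t_0$. Consequently

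$$\|z_j-\alpha\|=O\big(\omega_{j-1}^{C_1}t^{\rho_j}+t_0^{\rho_j-\rho_{j-1}}t_{j-1}\big)\le ct_j$$

when $C$ is large. $\square$

**REMARK 1.** Repeating the map $(x,t)\mapsto(z_m,t_m)$ from a sufficiently small $t$ gives local convergence of R-order at least $\rho_m$. With large constant $\omega_j$, one iteration has error $O(t^{\rho_m})$. If no bounds for $F$ are known, take $\omega_m=\ln(1/t)$ and $\omega_{j-1}=\ln\omega_j$. The error is then at most $t^{\rho_m}\ln(1/t)$ for all sufficiently small $t$.

**REMARK 2.** At the price of one more value of $F$, one may take $t=\|F(x)\|\ln(1/\|F(x)\|)$. This gives a stationary iteration with error $O(\|x-\alpha\|^{\rho_m-\varepsilon})$ for every $\varepsilon>0$.

## 3. Maximal order of the iterations

In this section $\Omega=(-1,1)^n$ and $x=0$. Let $\mathcal F$ be the class of systems (2.1), with given $B_{ie}$, for which $\|F\|_{C^\sigma}$ and $\|F'(z)^{-1}\|$ are bounded on $\Omega$ by a sufficiently large constant. A method is any deterministic rule that chooses evaluation points in $\Omega$, and an output, from $t$ and the values already obtained. Let $\operatorname{err}(t)$ be its worst error over all $F\in\mathcal F$ with a zero $\alpha$ satisfying $\|\alpha\|\le t$. Theorem 1 gives a method with $\operatorname{err}(t)=O(t^{\rho_m})$.

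We argue along an arbitrary sequence $t\to0$. The signs $\lesssim$ and $\approx$ allow constants independent of $t$. We pass to subsequences freely, so each ratio that occurs either tends to zero or is bounded away from zero.

**Moving the zero.** Let $I$ be a set of at least $s$ equations, all with $s_i=s$. Choose a generic matrix $A_0$, so that $\pi_i$ is bijective on $\operatorname{span}\{A_0^{-1}\mathbf e_k:k\in\mathcal T\}$ for every $i\in I$ and every $s$-element set $\mathcal T\subseteq I$. We start from $F(z)=A_0z$ and make finitely many small changes.

Let $a$ be the current zero and let $\varrho\lesssim t$. Suppose that for $k\in\mathcal T$ we have functions $G_k$ of the form allowed in equation $k$, with bounded derivatives and $|G_k(a)|\gtrsim\varrho$. For $v\in\mathbb R^{\mathcal T}$ with $|v|\le\theta\varrho$, put

$$a(v)=F^{-1}\Big(\sum_{k\in\mathcal T}v_k\mathbf e_k\Big),\qquad
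F^v=F-\sum_{k\in\mathcal T}\frac{v_k\,G_k}{G_k(a(v))}\,\mathbf e_k. \tag{3.1}$$

Then $F^v$ vanishes at $a(v)$ and differs from $F$ by $O(\theta)$. It agrees with $F$ on all data annihilated by the $G_k$.

We take each constant $\theta$ small. The systems then stay close to $A_0z$ and remain in $\mathcal F$, and their zeros are unique and satisfy $\|a\|\le t$. Moreover, for $i\in I$ the maps $v\mapsto\pi_ia(v)$ are diffeomorphisms with uniformly bounded derivatives and inverses.

**THEOREM 2.** *Suppose that there are at least $s$ dominant equations, where $s=\max_is_i$. Consider a method that uses $F(y_0)$, either $F'(y_0)$ or the matrix $A$ of (2.4), and then $F(y_1),\dots,F(y_{m-1})$. Assume that $\|y_0\|=O(t)$ and that $\|y_j-\alpha\|=O(t^{\rho_j})$ uniformly on $\mathcal F$ for $1\le j<m$. Then*

$$\liminf_{t\to0}\operatorname{err}(t)/t^{\rho_m}>0 .$$

*Proof.* Let $I=\mathcal T$ consist of $s$ dominant equations. Put $\varrho_0=t$ and $\varrho_j=t^{\rho_j}$. After $y_j$ is named, and before any data at $y_j$ are supplied, we apply (3.1) with $\varrho=\varrho_j$. For $j=0$ we use $G_k=1$.

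Take $v=\varrho_j\bar v$ with $\bar v$ small and fixed. Along a subsequence, $(y_j-a(v))/\varrho_j$ has a limit $u_j$, and each $\pi_iu_j$, $i\in I$, is an invertible affine function of $\bar v$. Choose $\bar v$ so that none of the polynomials $\Pi_{ik}$, $i\in I$, becomes identically zero when $u_0,\dots,u_j$ are substituted. Later moves are $o(\varrho_j)$ and do not change $u_j$.

At the new zero $a$, Lemma 1 gives, for each $i\in I$,

$$\operatorname{vol}(Z_{j+1},\delta_a)\approx t^{V_{j+1}},\qquad\operatorname{vol}(Z_{j+1})\lesssim t^{V_j}.$$

For a dominant equation $V_{j+1}-V_j=\rho_{j+1}$. Hence some bounded $G_i\in P_i$ is annihilated by $Z_{j+1}$ and has $|G_i(a)|\gtrsim\varrho_{j+1}$. These functions allow the next move.

If the method uses $A$, replace each $G\in P_i$ by $G-[y_0,y_0+t^\sigma\mathbf 1;G](\cdot-y_0)$, which has zero divided difference. This changes the evaluation functionals on $P_i$, and hence the volumes, by $O(t^\sigma)=o(t^{V_m})$. The same conclusion follows.

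A final move with $\varrho=\varrho_m$ gives two systems with the same data and with zeros at distance $\gtrsim t^{\rho_m}$. $\square$

We now remove the assumption on $y_1,\dots,y_{m-1}$ for *sparse* structures

$$F_i(z)=\ell_i(z)+g_i(z_{S_i}),\qquad |S_i|\le s. \tag{3.2}$$

For an equation with $|S_i|=s$ we have $N_d=\binom{s+d}{s}$. The method may now use $N=s+m$ *rounds*, evaluating each equation at its own point in each round.

Put $p_k=1$ for $0\le k\le s$ and $p_{s+j}=\rho_j$. We shall need

$$p_k\ge2p_{k-s}\qquad(k>s). \tag{3.3}$$

This is clear for $k\le2s$, and also for $s=1$, where $\rho_j=2^j$. Let $s\ge2$ and $j\ge1$, and write $\rho_0=2$. By (2.2), the increments $\rho_j-\rho_{j-1}$ are nondecreasing, so $\rho_{j+s-1}-\rho_j\ge\rho_j-\rho_{j-1}$. Also $\rho_{j+s}-\rho_{j+s-1}\ge\rho_{j-1}$. Adding these gives $\rho_{j+s}\ge2\rho_j$, which is (3.3).

For $\nu\ge0$ define

$$\lambda_\nu(k)=\sum_{l=1}^kd_{\nu+l}-k+1\quad(1\le k\le s),\qquad
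\lambda_\nu(s+j)=\kappa_{\nu+j}+\sum_{l=1}^{j-1}(d_{\nu+j-l}-1)\rho_l\quad(j\ge1).$$

These numbers are nondecreasing in $\nu$. Since $V_j=\rho_1+\dots+\rho_j$ here, we have $\lambda_0(k)=p_k$. With $d=d_{\nu+1}$, substitution gives

$$\begin{aligned}
\lambda_\nu(k+1)&=\lambda_{\nu+1}(k)+(d-1)p_k\qquad(k\ne s),\\
\lambda_\nu(s+1)&=\lambda_\nu(s)+d\ \ge\ \lambda_{\nu+1}(s)+d-1 .
\end{aligned} \tag{3.4}$$

Let $\mathcal A$ be the Hilbert space of power series $G=\sum g_\beta z^\beta$ in $s$ variables with

$$\|G\|^2=\sum_\beta g_\beta^2w_\beta^2,\qquad w_\beta=2^{|\beta|}\prod_k(1+\beta_k).$$

The sums $\sum_{\beta'\le\beta}w_\beta^2/(w_{\beta'}w_{\beta-\beta'})^2$ are bounded, so the Cauchy–Schwarz inequality gives $\|GH\|\lesssim\|G\|\|H\|$. Each derivative of $G$ is $O(\|G\|)$ on the cube. Below, "bounded" refers to the norm of $\mathcal A$.

Call a set of multi-indices *initial* if, for some $d$, it contains all those of degree less than $d$ and none of degree greater than $d$. For a closed subspace $L\subseteq\mathcal A$ and a point $b$, let $e_\beta$ be the functional $G\mapsto\partial^\beta G(b)$ on $L$. Put

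$$\Delta_\nu(L,b)=\max\{\operatorname{vol}(e_\beta:\beta\in J):\ J\text{ initial},\ |J|=\nu+1\}.$$

Clearly $\Delta_{\nu+1}\lesssim\Delta_\nu$. We say that $E$ *vanishes to order $d$* at $b$ if its derivatives of order less than $d$ vanish there. We then write $|E|_d=\max_{|\beta|=d}|\partial^\beta E(b)|$.

**LEMMA 2.** *Let $d=d_{\nu+1}$ and $\Delta_{\nu+1}=\Delta_{\nu+1}(L,b)>0$.*

*(a) Some unit $H\in L$ vanishes to order $d$ at $b$ and has $|H|_d\gtrsim\Delta_{\nu+1}/\Delta_\nu$.*

*(b) Let $\varphi$ be a unit functional on $L$. If a bounded $E\in L$ vanishes to order $d$ at $b$, then*

$$\Delta':=\Delta_\nu(L\cap\ker\varphi,b)\gtrsim|\varphi(E)|\min\big(\Delta_\nu,\ \Delta_{\nu+1}/|E|_d\big).$$

*Proof.* Apply the Gram–Schmidt process first to the $e_\beta$ of degree less than $d$. Then apply it to those of degree $d$, always taking one with the largest remaining component. In the resulting basis, the coordinates of the functionals of degree $d$ are bounded by the corresponding pivots. So the greedy volumes are maximal up to constants. This gives initial sets $J$ and $J^+=J\cup\{\beta^+\}$ with volumes $\approx\Delta_\nu$ and $\approx\Delta_{\nu+1}$. The normalized component of $e_{\beta^+}$ orthogonal to $\{e_\beta:\beta\in J\}$ proves (a).

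For (b), note that the volume of a list of functionals on $L\cap\ker\varphi$ equals its volume on $L$ with $\varphi$ adjoined. Write $\varphi=\sum_{\beta\in J}\tau_\beta e_\beta+\psi$, with $\psi$ orthogonal to these $e_\beta$. Then $\|\psi\|\lesssim\Delta'/\Delta_\nu$.

For $\beta\in J$ of degree $d$, the set $J^+\setminus\{\beta\}$ is initial. Taking the exterior product of $\varphi$ with its functionals gives

$$|\tau_\beta|\Delta_{\nu+1}\lesssim\Delta'+\|\psi\|\Delta_\nu\lesssim\Delta'.$$

Hence $|\varphi(E)|\lesssim\Delta'|E|_d/\Delta_{\nu+1}+\Delta'/\Delta_\nu$. $\square$

**LEMMA 3.** *Let $B$ be a ball of radius $\lesssim t$. Suppose that finitely many functions $f$ have bounded derivatives of each order on $B$, and that $\sup_B|f|\gtrsim t^q$ for a fixed integer $q$. Then $B$ contains a ball of comparable radius on which $|f|\gtrsim\sup_B|f|$ for all of them.*

*Proof.* Rescale $B$ to the unit ball. By Taylor's formula, each $f/\sup_B|f|$ is within $O(t)$ of a polynomial of degree at most $q$. Along a subsequence these functions converge uniformly to nonzero polynomials. Choose a closed ball on which none of the limits vanishes. $\square$

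Fix an equation with $|S_i|=s$. Let $x_1,x_2,\dots\in(-1,1)^s$ be the projections of its evaluation points. Let $L_k\subset\mathcal A$ be the ideal of functions vanishing at $x_1,\dots,x_k$. A ball $U_k$ is *good* if the following hold:

1. On $U_k$ we have $\Delta_\nu(L_k,\cdot)\approx D_\nu(k)$ for some numbers $D_\nu(k)\gtrsim t^{\lambda_\nu(k)}$, $0\le\nu\le N-k$.
2. Some unit $G^{(k)}\in L_k$ satisfies $|G^{(k)}|\approx r_k:=D_0(k)$ on $U_k$.
3. The radius of $U_k$ is $\lesssim t$ and $\gtrsim\max(r_k,t^{p_{k-1}})$.

**LEMMA 4.** *Let $1\le k<N$, and let $U_1,\dots,U_k$ be good. Let $B$ be a ball of radius $\approx r_k$ contained in each of the concentric balls $\frac12U_1,\dots,\frac12U_k$. Then, for every choice of $x_{k+1}$,*

$$\Delta':=\sup_B\Delta_\nu(L_{k+1},\cdot)\gtrsim t^{\lambda_\nu(k+1)}\qquad(0\le\nu<N-k).$$

*Proof.* Write $L=L_k$, $G=G^{(k)}$, $r=r_k$, $y=x_{k+1}$, $d=d_{\nu+1}$ and $D_\nu=D_\nu(k)$. Put

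$$\bar r=t^{p_k}\lesssim r,\qquad \mu=D_{\nu+1}/D_\nu\lesssim1.$$

If $\delta_y$ vanishes on $L$, the claim follows from $\lambda_\nu(k+1)\ge\lambda_\nu(k)$. Otherwise let $\varphi$ be $\delta_y$ normalized on $L$, and let $G_*\in L$ be a unit element with $\varphi(G_*)=1$. Note that $\varphi(EH)=\varphi(E)H(y)$ for $E\in L$ and $H\in\mathcal A$.

Replace $B$ by a smaller ball of comparable radius, with centre $a$, so that $\eta:=|y-a|\gtrsim r$ and $|y-b|\approx\eta$ on $B$. Let $l_b$ be the affine function with unit gradient such that $l_b(b)=0$ and $l_b(y)=|y-b|$.

The function $E=G_*l_a^d$ has $|E|_d\lesssim|G_*(a)|\lesssim r$. Lemma 2(b) gives

$$\Delta'\gtrsim\min(\eta^dD_\nu,\ \eta^{d-1}D_{\nu+1}). \tag{3.5}$$

For $k=s$ we have $\eta\gtrsim t$, and (3.4) finishes the proof.

Let $k\ne s$. By (3.4), it suffices to prove $\Delta'\gtrsim\bar r^{\,d-1}D_{\nu+1}$. By Lemma 2(b), this holds if some bounded $E\in L$ vanishes to order $d$ at a point of $B$ and satisfies one of

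$$\text{(i)}\ \ |\varphi(E)|\gtrsim r^{d-1};\qquad\qquad\text{(ii)}\ \ |\varphi(E)|\gtrsim\mu r^{d-1}\ \text{ and }\ |E|_d\lesssim\mu .$$

If $\varphi(G)=o(1)$, then $E=\big(G_*-G_*(a)G/G(a)\big)l_a^{d-1}$ satisfies (i). If $\eta^d\gtrsim\mu\bar r^{\,d-1}$, then (3.5) suffices. We may therefore assume

$$|\varphi(G)|\gtrsim1,\qquad\eta^d=o(\mu\bar r^{\,d-1}). \tag{3.6}$$

In particular $r=o(\mu)$ and $r\eta^{d-1}=o(\mu r^{d-1})$.

*Case 1: $d=1$ or $|G(y)|\gtrsim r$.* By Lemma 2(a) and scaling, there is a bounded $H=Q(z-a)+\tilde H$ in $L$, where $Q$ is a form of degree $d$ and norm $\approx\mu$, and $\tilde H$ vanishes to order $d+1$ at $a$. For $b\in B$ let $\zeta=(b-a)/G(b)$, and let $T_b$ be the Taylor polynomial of degree $d-1$ of $\tilde H/G$ at $b$. Put

$$E_b=Q(z-a-\zeta G)+\tilde H-GT_b .$$

The difference $E_b-H$ is a multiple of $G$, so $E_b\in L$. The vector function $z-a-\zeta G$ vanishes at $b$, so $E_b$ vanishes to order $d$ there.

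The derivatives of $\tilde H/G$ of order $j<d$ at $b$ are $O(r^{d-j})$. Hence $\|T_b\|\lesssim r$ and $|T_b(y)|\lesssim r\eta^{d-1}$. It follows that $E_b$ is bounded, that $|E_b|_d\lesssim\mu$, and that

$$\varphi(E_b)=\varphi(H)+\varphi(G)\,\frac{Q(y-a-\zeta G(y))-Q(y-a)}{G(y)}+o(\mu r^{d-1}).$$

The first two terms form a polynomial in $\zeta$. Its part of degree $d$ is $\varphi(G)G(y)^{d-1}Q(-\zeta)$, of norm $\gtrsim\mu r^{d-1}$.

As $b$ ranges over $B$, the vector $\zeta$ covers a fixed ball about $0$. Indeed, for small $\zeta$ the map $b\mapsto a+\zeta G(b)$ is a contraction of $B$ into itself. Thus some $E_b$ satisfies (ii).

*Case 2: $d\ge2$ and $G(y)=o(r)$.* By (3.6), $\eta^2=o(\bar r)$. If $k<s$, let $G_0=1$. If $k>s$, let $G_0=G^{(k-s+1)}$. In the latter case (3.3) gives $\eta=o(t^{p_{k-s}})$, so $y\in U_{k-s+1}$. In both cases $|G_0(y)|\approx|G_0(a)|\gtrsim r$. The bounded function

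$$K=G-G(a)G_0/G_0(a)$$

vanishes at $a$ and at all but at most $s-1$ of the points $x_1,\dots,x_k$. Also $|K(y)|\approx r$. Since $\eta^2=o(r)$, we get $|\nabla K(a)\cdot(y-a)|\approx r$.

Choose an affine function $l$ with unit gradient that vanishes at $a$ and at the exceptional points. Then $H=Kl$ lies in $L$ and vanishes to order $2$ at $a$. If $|l(y)|\gtrsim r$, then

$$|\varphi(H)|=|\varphi(G)K(y)l(y)/G(y)|\gtrsim r,$$

and $Hl_a^{d-2}$ satisfies (i).

Suppose that $l(y)=o(r)$. Let $T_b$ be the Taylor polynomial of degree one of $H/G$ at $b\in B$, and put $E_b=H-GT_b$. This is a bounded element of $L$ that vanishes to order $2$ at $b$, and $T_a=0$. The function

$$f(b)=G(b)^2T_b(y)=G(b)H(b)+(G\nabla H-H\nabla G)(b)\cdot(y-b)$$

has bounded derivatives, and

$$\nabla f(a)=G(a)\Big[\big(\nabla K(a)\cdot(y-a)\big)\nabla l+l(y)\nabla K(a)\Big]$$

has length $\approx r^2$. So the cubic Taylor polynomial of $f$ at $a$ has supremum $\gtrsim r^3$ on $B$, while the remainder is $O(r^4)$. Hence $|T_b(y)|\gtrsim r$ for some $b\in B$.

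Since $\varphi(E_a)-\varphi(E_b)=\varphi(G)T_b(y)$, one of the functions $E_al_a^{d-2}$ and $E_bl_b^{d-2}$ satisfies (i). $\square$

**THEOREM 3.** *Let the structure be (3.2), with $|S_i|=s$ for at least $s(s+m)$ equations. Consider any method that uses $s+m$ rounds, the points of the first round having norm $O(t)$. Then*

$$\liminf_{t\to0}\operatorname{err}(t)/t^{\rho_m}>0 ,$$

*even if the coefficients in $\ell_i$ of the variables outside $S_i$ are given for free.*

*The same holds for any method that uses $F(y_0)$ with $\|y_0\|=O(t)$, then one matrix $[y_0,w;F]$, and then $m-1$ values of $F$ at arbitrary points. Thus the order in Theorem 1 is maximal for every such pattern.*

*Proof.* Let $I=I_1$ consist of $sN$ equations with $|S_i|=s$. After round $k$ we maintain a set $I_k$ of $s(N-k+1)$ equations. For each of them we maintain good balls $U_1,\dots,U_k$ with $U_{j+1}\subset\frac12U_j$. The ball $U_k$ is centred at the projection of the current zero, and the radii of the balls $U_k$ of different equations are comparable.

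When the points of the first round are named, consider (3.1) with $G_k=1$ and $\varrho=t$. Let $\Lambda$ be the ball of parameters $v$. For each $i\in I_1$, the set $\pi_ia(\Lambda)$ contains a point $b$ with $|b-x_1|\gtrsim t$. We have $\Delta_\nu(\mathcal A,b)\approx1$. Apply Lemma 2(b) with $L=\mathcal A$ and $E=l^{d_{\nu+1}}$, where $l$ is affine with unit gradient, $l(b)=0$ and $l(x_1)=|x_1-b|$. This gives $\Delta_\nu(L_1,b)\gtrsim t^{\lambda_\nu(1)}$.

For each $i$ and $\nu$, choose an initial set $J$ and orthonormal $H_0,\dots,H_\nu\in L_1$ such that $|\det(\partial^\beta H_j)_{\beta\in J}|$ attains the supremum of $\Delta_\nu$ on $\pi_ia(\Lambda)$. Apply Lemma 3 to all these determinants as functions of $v$. Move the zero to $a(v)$, where $v$ is the centre of the resulting ball, and answer the round. Take for $U_1$ a ball of radius $\approx t$ about $\pi_ia(v)$ inside the image of that ball. It is good, since $|x_1|\lesssim t$ implies $r_1\lesssim t$.

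Suppose that the points of round $k+1$ have been named. Let $\mathcal T\subset I_k$ consist of the $s$ equations with the largest $r_k$. Let $\varrho$ be the smallest of these $s$ numbers, and put $I_{k+1}=I_k\setminus\mathcal T$. Then $\varrho\gtrsim t^{p_k}$.

Use (3.1) with the functions $G^{(k)}$ of the equations in $\mathcal T$. All earlier answers are preserved. For small $\theta$ and $i\in I_{k+1}$, the set $\pi_ia(\Lambda)$ lies in $\frac12U_k$. It contains a ball of radius $\approx\varrho$, and $\varrho\ge r_k$ for this equation. Lemma 4 therefore gives

$$\sup_{\pi_ia(\Lambda)}\Delta_\nu(L_{k+1},\cdot)\gtrsim t^{\lambda_\nu(k+1)}.$$

Apply Lemma 3 as before, move the zero, and answer the round. The new balls $U_{k+1}$ have radius $\approx\varrho\gtrsim r_{k+1}$, so they are good.

After $N$ rounds, $s$ equations remain, each with $r_N\gtrsim t^{\lambda_0(N)}=t^{\rho_m}$. A last use of (3.1) gives two systems with the same data and with zeros at distance $\gtrsim t^{\rho_m}$.

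The coefficients of the variables outside $S_i$ were never changed, so revealing them does not affect the argument. Given these coefficients and $F(y_0)$, the $i$-th row of $[y_0,w;F]$ is determined by at most $s$ further values of $F_i$. So the matrix can be obtained in $s$ rounds, and the second assertion follows. $\square$

**REMARK 3.** Theorems 2 and 3 use the freedom of the linear parts $\ell_i$ and concern the worst case over $\mathcal F$. Theorem 3 counts rounds. It does not bound methods in terms of their total number of component evaluations, which is the measure used in [4].

## 4. Particular cases and computational cost

Formula (2.3) gives the following cases.

1. If $F_i=\ell_i+g_i(b_i\cdot z)$, then $N_d=d+1$ and $\rho_m=2^m$. This includes all semilinear systems $Mz+g(z)=0$ with componentwise $g$. Three steps give order eight, with as many values of $F$ as in [1].
2. If each equation is nonlinear in two variables, then the $N_d$ are the triangular numbers. All three test problems of [1] have this form. By Theorem 3, for $n\ge12$ the maximal worst-case orders of three and four steps in this class are $5$ and $7$. Five steps give order $11$.
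3. If $F_i=\ell_i+\sum_jg_{ij}(z_i,z_j)$, with $k$ neighbours $j$ for each $i$, then $h_d=1+kd$. The $N_d$ are the $(k+2)$-gonal numbers. Network equations and two-point flux discretizations have this form.

Table 1: The orders $\rho_m$

| Nonlinear part of $F_i$ | $N_0,N_1,\dots$ | $m=1$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| $g(z_i)$ | 1, 2, 3, 4, … | 2 | 4 | 8 | 16 | 32 | 64 | 128 | 256 |
| $g(z_i,z_{i+1})$ | 1, 3, 6, 10, … | 2 | 3 | 5 | 7 | 11 | 18 | 27 | 41 |
| $g(z_i,z_{i-1})+\tilde g(z_i,z_{i+1})$ | 1, 4, 9, 16, … | 2 | 3 | 4 | 6 | 8 | 11 | 16 | 23 |
| $g(z_{i-1},z_i,z_{i+1})$ | 1, 4, 10, 20, … | 2 | 3 | 4 | 6 | 8 | 11 | 15 | 22 |
| any (classical frozen iteration) | | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |

One iteration uses $n+m$ values of $F$, one factorization of $A$, and $\rho_m-1$ solves with that factorization. For each equation it also solves the systems (2.6), of size at most $m-1$.

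The proof of Theorem 1 uses only $A=F'(y_0)+O(t^\sigma)$. Suppose that each $F_i$, including its linear part, involves at most $s$ known variables. Then such an $A$ is obtained from differences along the columns of an $n\times s$ Vandermonde matrix, as in Newsam and Ramsdell [12]. The iteration then needs only $s+m$ values of $F$. On the test problems of [1], seven values give order $11$ for every $n$.

**EXAMPLE 1.** Let $F(u,v)=(u+v^2,\ v+u^2)$ and $\alpha=0$. Apply the method of [1, Theorem 6] from $x=\varepsilon(1,2)$, with $w=x+F(x)$. In the notation of that paper,

$$[x,w;F]=\begin{pmatrix}1&6\varepsilon\\3\varepsilon&1\end{pmatrix}+O(\varepsilon^2),\qquad y=\varepsilon^2(8,2)+O(\varepsilon^3).$$

The second step has

$$T=\mathbf 1+\varepsilon\big(12,\tfrac32\big)+O(\varepsilon^2),\qquad z=\varepsilon^3(-84,21)+O(\varepsilon^4).$$

The coefficient of the third step is

$$H=T+\frac{F(z)}{F(y)}+O(\varepsilon^2)=\mathbf 1+\varepsilon\big(\tfrac32,12\big)+O(\varepsilon^2).$$

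The next iterate is therefore $252\,\varepsilon^4(1,-2)+O(\varepsilon^5)$, whatever the free parameters in $T$. This system belongs to case 1, so the three-step iteration of Theorem 1 has order eight on it.

## 5. Conclusions

Vector coefficients and one matrix inversion give the order (2.2) on every sufficiently smooth system with a known partially separable structure. For sparse nonlinear parts and an unrestricted linear part, this order is maximal for every pattern satisfying the hypothesis of Theorem 3.

When an equation has several nonlinear elements, maximality is proved only under the assumptions of Theorem 2. We do not know whether its condition on the intermediate points can be removed. The results are local and assume exact arithmetic. The step $t^\sigma$ calls for multiple precision in practice, and no numerical experiments are reported.
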